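# A short proof of the convergence rate of sparse sliced inverse regression for clustered predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Guo (2023) adapted sliced inverse regression to predictors drawn from a mixture model, and stated a high-dimensional convergence rate for a sparse version computed by semidefinite programming. We derive this rate from entrywise moment bounds by an elementary argument. The two diagonal blocks of the estimation error are semidefinite, so it suffices to bound their traces, which are linear in the error. This removes the restricted eigenvalue analysis of the program, as well as two of the three terms in the rate. The original statement omits a lower bound on the tuning parameter. We supply it, and show by an example that the stated rate is false without it.

## 1. Introduction

In sufficient dimension reduction, a predictor $X\in\mathbb R^p$ is replaced with a few linear combinations $\beta_0^\top X$ given which the response $Y$ is independent of $X$. The smallest possible column space of $\beta_0$ is the central subspace $\mathcal S_{Y|X}$ (Cook, 1998), whose dimension we denote by $d$. Sliced inverse regression (SIR; Li, 1991) estimates this space when $E(X\mid\beta_0^\top X)$ is linear, which typically fails for clustered $X$. Luo and Guo (2023) therefore fit a mixture model to $X$, apply SIR within each component, and pool the results.

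Three of their four theorems are population-level statements with brief proofs. Our subject is their Theorem 3, the convergence rate of the sparse estimator when $p$ may exceed the sample size $n$. Its proof is a sketch of the changes needed in the proof of Tan et al. (2018a, Theorem 1), which rests on six supplementary lemmas.

That line of argument begins with the curvature lemma of Vu et al. (2013) for sparse principal components. Gao, Ma and Zhou (2017) extended it to programs normalized by a sample covariance matrix $\widehat\Sigma$, and further versions appear in Tan et al. (2018b) and Gao and Ma (2021). For the error matrix $\Delta$, curvature controls $\|\widehat\Sigma^{1/2}\Delta\widehat\Sigma^{1/2}\|_F$. As $\widehat\Sigma$ is singular, one must then place $\Delta$ in a cone and bound this quadratic form from below on the cone. For instance, Tan et al. (2018b, Proposition 1) need $\widehat\Sigma$ to be accurate uniformly over all $s^2$-sparse directions, $s$ being the number of active variables.

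The proof given here never uses this quadratic form. We split $\Delta$ along the central subspace and a complement. The constraints make one diagonal block negative semidefinite and the other positive semidefinite, so each is controlled by its trace. A trace is linear in $\Delta$, so Hölder's inequality alone lets us replace $\widehat\Sigma$ with its population value.

Several ingredients are borrowed. The comparison matrices $\Pi_0$ and $\widetilde\Omega$ below come from Gao, Ma and Zhou (2017), and the first step of the proof is the usual basic inequality, as in Vu et al. (2013). Controlling a semidefinite block by its trace is also familiar from phase retrieval (Candès, Strohmer and Voroninski, 2013). Like Luo and Guo, we take the accuracy of the mixture fit from Cai, Ma and Zhang (2019).

The theorem cannot be proved exactly as printed. Tan et al. (2018a) require the tuning parameter to exceed the noise level, and this hypothesis is missing from Luo and Guo's statement. After two preliminary lemmas in Section 2, we prove the theorem with that hypothesis restored in Section 3, and give a counterexample to the printed version in Section 4. Appendix A concerns the mixture fit. Appendix B shows that consistency, though not the rate, survives for smaller tuning parameters.

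## 2. Preliminaries on the mixture model and its fit

For matrices, write $B^{\otimes2}=BB^\top$ and $\langle B,B'\rangle=\mathrm{tr}(B^\top B')$. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise, while $\|\cdot\|_F$ and $\|\cdot\|_{\rm sp}$ are the Frobenius and spectral norms. The average over $n$ independent copies of $(X,Y)$ is denoted by $E_n$.

Let $W\in\{1,\dots,q\}$ be a latent label, with $q$ fixed, and suppose that $X\mid W=i\sim N(\mu_i,\Sigma)$. Put $\pi_i=P(W=i)$ and $\pi_i(X)=P(W=i\mid X)$. Let $\vec Y_S$ be the row vector of indicators of $H$ nonrandom slices of $Y$, such as those cut by its quantiles. Define
$$A_i=E\{(X-\mu_i)\pi_i(X)\vec Y_S\},\qquad A=(A_1,\dots,A_q),\qquad \Omega=A^{\otimes2},$$
and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma^{-1/2}\Omega\Sigma^{-1/2}$. Given a fitted mixture, $\widehat A$ and $\widehat\Omega$ are formed likewise from $\widehat A_i=E_n\{(X-\widehat\mu_i)\widehat\pi_i(X)\vec Y_S\}$.

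Let $s_2$ be the number of nonzero rows of $\beta_0$, and let $s_1\ge1$ bound the number of nonzero entries of each $\Sigma^{-1}(\mu_i-\mu_j)$. (Luo and Guo print $\|\cdot\|_\infty$ in the definition of $s_1$, but the rate they quote from Cai, Ma and Zhang involves this count.) Put
$$\epsilon=(s_1\log p/n)^{1/2}.$$
We let $n,p\to\infty$, and allow $d,H,s_1,s_2$ and $\lambda_d$ to vary with $n$. For a constant $K\ge1$, we work under the following conditions.

**(A1)** Each $\pi_i\ge1/K$, each $\|\mu_i-\mu_j\|_2\le K$, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$.

**(A2)** The fit has the form of an EM update,
$$\widehat\mu_i=E_n(w_iX)/E_nw_i,\qquad \widehat\Sigma=\textstyle\sum_iE_n\{w_i(X-\widehat\mu_i)^{\otimes2}\}.$$
At each observation, $(w_i)_i$ and $(\widehat\pi_i(X))_i$ are probability vectors, which may depend on the whole sample. With probability tending to one, for each $i$,
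$$E_n\{w_i-\pi_i(X)\}^2+E_n\{\widehat\pi_i(X)-\pi_i(X)\}^2\le K\epsilon^2 .$$

These conditions spell out what Luo and Guo import from Cai, Ma and Zhang (2019). The bounds in (A1) come from the parameter space of that paper, whose constants enter Luo and Guo's condition (C1). Condition (A2) follows from its error bound, as checked in Appendix A. That bound, like Luo and Guo's proof, is for $q=2$; our argument applies to any fixed $q$ for which (A2) holds. Below, $C$ denotes constants that depend only on $K$ and $q$.

**Lemma 1.** *Suppose $\lambda_d>0$, and let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. There is a basis $V=(v_1,\dots,v_d)$ of $\mathcal S_{Y|X}$ such that*
$$V^\top\Sigma V=I_d,\qquad \Omega=\Sigma V\Lambda V^\top\Sigma .$$
*Moreover, $\mathrm{tr}\,\Lambda\le1$.*

*Proof.* The vector $Z=\Sigma^{-1/2}(X-\mu_W)$ is standard normal and independent of $W$. With $g=E(\vec Y_S\mid X)$, conditioning on $X$ gives
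$$\Sigma^{-1/2}A_i=E\{Z\,I(W=i)\,g\}.$$
Now $I(W=i)g$ is a function of $(W,\beta_0^\top\Sigma^{1/2}Z)$, so it is independent of the component of $Z$ orthogonal to $\Sigma^{1/2}\mathcal S_{Y|X}$. Hence the columns of $\Sigma^{-1/2}A$ lie in $\Sigma^{1/2}\mathcal S_{Y|X}$, and they span it because $\lambda_d>0$. Take $\Sigma^{1/2}V$ to consist of $d$ orthonormal leading eigenvectors of $\Sigma^{-1/2}\Omega\Sigma^{-1/2}$.

The coordinates of $Z$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\mathrm{tr}\,\Lambda=\|\Sigma^{-1/2}A\|_F^2\le\textstyle\sum_iE\{I(W=i)\|g\|_2^2\}\le1.\qquad\square$$

The first half of this proof is Li's argument applied within components, as in Luo and Guo's Theorem 1. We next bound the sampling error along the $p+d$ fixed directions in $\mathcal U=\{e_1,\dots,e_p,v_1,\dots,v_d\}$, where the $e_j$ are the coordinate vectors.

**Lemma 2.** *Suppose (A1) and (A2) hold and $\epsilon\to0$. With probability tending to one, every row of $\widehat A-A$ has Euclidean norm at most $C\epsilon$, and $|u^\top(\widehat\Sigma-\Sigma)v|\le C\epsilon$ for all $u,v\in\mathcal U$.*

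*Proof.* Translate $X$ so that $EX=0$. By (A1), the variables $u^\top X$, $u\in\mathcal U$, are uniformly sub-Gaussian. We use Bernstein's inequality for vectors (Pinelis, 1994): if $\|\xi\|_2$ has bounded sub-exponential norm, then, in any dimension, $\|(E_n-E)\xi\|_2\le C\{(t/n)^{1/2}+t/n\}$ with probability at least $1-2e^{-t}$.

Take $t=3\log p$. By a union bound, this deviation is at most $C\epsilon$ simultaneously for all $\xi=(u^\top X)(v^\top X)$ and all $\xi=\pi_i(X)f$, where
$$f\in\{1,\ u^\top X,\ \vec Y_S,\ (u^\top X)\vec Y_S\},\qquad u,v\in\mathcal U.$$
In particular $E_n\|f\|_2^2\le C$. By (A2) and the Cauchy–Schwarz inequality,
$$\|E_n(wf)-E\{\pi_i(X)f\}\|_2\le C\epsilon\qquad\text{for } w=w_i\text{ and } w=\widehat\pi_i(X).\tag{1}$$
Since $\pi_i\ge1/K$, this gives
$$|E_nw_i-\pi_i|+|u^\top(\widehat\mu_i-\mu_i)|\le C\epsilon.\tag{2}$$
Both claims follow by substituting these bounds into
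$$\widehat A_i=E_n\{\widehat\pi_i(X)X\vec Y_S\}-\widehat\mu_iE_n\{\widehat\pi_i(X)\vec Y_S\},\qquad \widehat\Sigma=E_nX^{\otimes2}-\textstyle\sum_i(E_nw_i)\widehat\mu_i^{\otimes2}$$
and comparing with the same identities for $A_i$ and $\Sigma$. $\square$

## 3. Convergence of sparse SIR under the mixture model

For a tuning parameter $\rho>0$, the estimator $\widehat\Pi$ minimizes
$$-\langle\widehat\Omega,\Pi\rangle+\rho\|\Pi\|_1\quad\text{subject to}\quad \Pi\succeq0,\quad \langle\widehat\Sigma,\Pi\rangle\le d,\quad \widehat\Sigma^{1/2}\Pi\widehat\Sigma^{1/2}\preceq I_p.\tag{3}$$
Let $\widehat\beta=(u_1,\dots,u_d)$ consist of orthonormal leading eigenvectors of $\widehat\Pi$, with eigenvalues $\theta_1\ge\dots\ge\theta_d$. When $\widehat\Pi$ has rank $d$, as Luo and Guo take it to have, $\widehat\beta$ spans their estimator. We will not need this rank property. The loss $\delta(\widehat\beta,\beta_0)$ is the Frobenius distance between the orthogonal projections onto the two column spaces.

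Luo and Guo's Theorem 3 asserts that, if
$$d^2s_2\epsilon^2\to0,\qquad s_2\epsilon\to0,\qquad d\epsilon^2=o(\rho\lambda_d),\qquad \rho s_2=o(\lambda_d),\tag{4}$$
then
$$\delta(\widehat\beta,\beta_0)=O_P\Big(\frac{d\epsilon^2}{\rho\lambda_d}+\frac{\rho s_2}{\lambda_d}+d\,s_2^{1/2}\epsilon\Big).\tag{5}$$
Once $\rho$ exceeds the noise level, only the last condition in (4) and the middle term in (5) are needed.

**Theorem 1.** *Suppose (A1) and (A2) hold. There is a constant $C_0=C_0(K,q)\ge1$ such that, if $\rho\ge C_0\epsilon$ and $\rho s_2=o(\lambda_d)$, then with probability tending to one (3) has a minimizer, and every minimizer satisfies*
$$\delta(\widehat\beta,\beta_0)\le C\rho s_2/\lambda_d .$$
*In particular, (5) holds.*

*Proof.* Put $r=\rho s_2/\lambda_d$. Lemma 1 gives $d\lambda_d\le1$, so $d\epsilon\le\rho/\lambda_d\le r\to0$. We take $n$ large and argue deterministically on the event of Lemma 2.

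The matrix $G=V^\top\widehat\Sigma V$ satisfies $\|G-I_d\|_{\rm sp}\le Cd\epsilon\le1/2$. Define
$$\Pi_0=VG^{-1}V^\top,\qquad Q=I_p-\Pi_0\widehat\Sigma,\qquad \widetilde\Omega=\widehat\Sigma V\Lambda V^\top\widehat\Sigma .$$
Since $\widehat\Sigma^{1/2}\Pi_0\widehat\Sigma^{1/2}$ is an orthogonal projection of rank $d$, the matrix $\Pi_0$ is feasible and $\langle\widehat\Sigma,\Pi_0\rangle=d$. It has at most $s_2^2$ nonzero entries, its $d$ nonzero eigenvalues lie in $[1/(2K),2K]$, and $Q\Pi_0=0$.

For $C_0$ large enough, we have the two entrywise bounds
$$\|\widehat\Omega-\widetilde\Omega\|_{\max}\le C\epsilon\le\rho/2,\qquad \|Q^\top(\widehat\Sigma-\Sigma)Q\|_{\max}\le Cd\epsilon\le C\rho/\lambda_d.\tag{6}$$
For the first, the rows of $A$ are bounded because $\Omega\preceq\Sigma$, so $\|\widehat\Omega-\Omega\|_{\max}\le C\epsilon$. The same bound holds for $\widetilde\Omega-\Omega=\sum_k\lambda_k\{(\widehat\Sigma v_k)^{\otimes2}-(\Sigma v_k)^{\otimes2}\}$, as $\sum_k\lambda_k\le1$. For the second, $Qe_j=e_j-Vc$ with $\|c\|_2=\|G^{-1}V^\top\widehat\Sigma e_j\|_2\le2(K^{1/2}+Cd^{1/2}\epsilon)\le C$. Thus each column of $Q$ is a combination of members of $\mathcal U$ whose coefficients have $\ell_1$ norm at most $Cd^{1/2}$.

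Every feasible $\Pi$ satisfies $\widehat\Sigma\Pi\widehat\Sigma\preceq\widehat\Sigma$, so $\langle\widetilde\Omega,\Pi\rangle\le\langle\Lambda,G\rangle\le2$. By (6), the objective is then at least $\rho\|\Pi\|_1/2-2$, and a minimizer $\widehat\Pi$ exists. Put $\Delta=\widehat\Pi-\Pi_0$ and $x=\|\Delta\|_F$. The two diagonal blocks of $\Delta$ are represented by
$$J=-V^\top\widehat\Sigma\Delta\widehat\Sigma V=V^\top(\widehat\Sigma-\widehat\Sigma\widehat\Pi\widehat\Sigma)V\succeq0,\qquad L=Q\Delta Q^\top=Q\widehat\Pi Q^\top\succeq0 .$$

*Step 1: optimality bounds $\mathrm{tr}\,J$.* Comparing $\widehat\Pi$ with $\Pi_0$, and splitting $\Delta$ on and off the support of $\Pi_0$, gives
$$-\langle\widehat\Omega,\Delta\rangle\le\rho(\|\Pi_0\|_1-\|\widehat\Pi\|_1)\le\rho(2s_2x-\|\Delta\|_1).$$
By (6), $\lambda_d\,\mathrm{tr}\,J\le\langle\Lambda,J\rangle=-\langle\widetilde\Omega,\Delta\rangle\le2\rho s_2x-\rho\|\Delta\|_1/2$. Therefore
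$$\mathrm{tr}\,J+(\rho/\lambda_d)\|\Delta\|_1\le4rx.\tag{7}$$

*Step 2: the trace constraint bounds $\mathrm{tr}\,L$.* We have $Q^\top\widehat\Sigma Q=\widehat\Sigma-\widehat\Sigma\Pi_0\widehat\Sigma$ and $\langle\widehat\Sigma,\Delta\rangle\le0$, so
$$\langle\widehat\Sigma,L\rangle=\langle\widehat\Sigma,\Delta\rangle+\mathrm{tr}(G^{-1}J)\le2\,\mathrm{tr}\,J.\tag{8}$$
Hölder's inequality, (6) and (7) now give
$$K^{-1}\mathrm{tr}\,L\le\langle\Sigma,L\rangle=\langle\widehat\Sigma,L\rangle-\langle Q^\top(\widehat\Sigma-\Sigma)Q,\Delta\rangle\le2\,\mathrm{tr}\,J+C(\rho/\lambda_d)\|\Delta\|_1\le Crx.\tag{9}$$

*Step 3: the two traces bound the error.* Expanding $(I_p-Q)\Delta(I_p-Q)^\top$ and using $Q\Delta=Q\widehat\Pi$ yields
$$\Delta=-VG^{-1}JG^{-1}V^\top-L+Q\widehat\Pi+\widehat\Pi Q^\top .$$
Since $\widehat\Pi\succeq0$, we have $\|Q\widehat\Pi\|_F^2\le\|\widehat\Pi\|_{\rm sp}\,\mathrm{tr}\,L\le(2K+x)\,\mathrm{tr}\,L$. Hence, by (7) and (9),
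$$x\le4K\,\mathrm{tr}\,J+\mathrm{tr}\,L+2\{(2K+x)\,\mathrm{tr}\,L\}^{1/2}\le Cr^{1/2}x+C(rx)^{1/2}.$$
As $r\to0$, this forces $x\le Cr$. Then $\mathrm{tr}\,L\le Cr^2$ by (9), and $\theta_d\ge1/(2K)-x\ge1/(4K)$ by Weyl's inequality. Finally, $u-Qu\in\mathcal S_{Y|X}$ for every $u$, so
$$\delta^2(\widehat\beta,\beta_0)=2\sum_{k\le d}\mathrm{dist}^2(u_k,\mathcal S_{Y|X})\le2\sum_{k\le d}\|Qu_k\|_2^2\le\frac{2\,\mathrm{tr}\,L}{\theta_d}\le Cr^2.\qquad\square$$

Theorem 1 allows $s_1$, $s_2$ and $d$ to diverge. The choice $\rho=C_0\epsilon$ gives the rate $s_2(s_1\log p/n)^{1/2}/\lambda_d$. Luo and Guo's condition (C2), on the support of $Y$ and the variation of $E(X\mid Y)$, is not used. The last term of (5) is absent because $\Pi_0$ already has column space $\mathcal S_{Y|X}$ and never has to be compared with $V^{\otimes2}$.

## 4. Necessity of the lower bound on the tuning parameter

We now show that (4) alone does not imply (5). Let $p=\lfloor n^{1/5}\rfloor$, and let $X$ have independent coordinates. Take $X_2$ from a fixed balanced mixture of $N(m,\sigma^2)$ and $N(-m,\sigma^2)$, as well separated as desired, and take the other coordinates standard normal. Let $T=\mathrm{sgn}(X_1)$ and $Y=TU$, where $U$ is uniform on $(0,1)$ and independent of $X$. Slice $Y$ at its median, zero.

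Then $\mathcal S_{Y|X}$ is spanned by $e_1$, and $d=s_1=s_2=1$. With $\kappa=E|X_1|=0.7978\ldots$, we have
$$A_1=A_2=(\kappa/4)\,e_1(-1,1),\qquad \Omega=\lambda_1e_1^{\otimes2},\qquad \lambda_1=\kappa^2/4>0.159 .$$
The response is bounded and $E(X\mid Y)=\kappa\,\mathrm{sgn}(Y)e_1$ has bounded variation, so Luo and Guo's regularity conditions hold.

**Proposition 1.** *In this model, suppose the fit satisfies (A2) and $\rho\le\epsilon/13$. Then $\delta(\widehat\beta,\beta_0)\ge p^{1/20}\epsilon/3$ with probability tending to one.*

*Proof.* We work on the event of Lemma 2. By the optimality conditions for (3), $\widehat\Pi$ maximizes $\langle B,\Pi\rangle$ over the feasible set, where $B=\widehat\Omega-\rho R$ for a symmetric $R$ with $\|R\|_{\max}\le1$. In spectral norm, $B$ and $\widehat\Sigma$ are within $O(p\epsilon)=o(1)$ of $\lambda_1e_1^{\otimes2}$ and the diagonal matrix $\Sigma$. The leading generalized eigenvalue $\nu$ of $(B,\widehat\Sigma)$ is therefore simple and positive. Consequently $\widehat\Pi=a^{\otimes2}$, where
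$$Ba=\nu\widehat\Sigma a,\qquad |\nu-\lambda_1|+\|a-e_1\|_2=O(p\epsilon).$$
Uniformly in $j\ge3$, row $j$ of this equation gives
$$\lambda_1a_j=\widehat\Omega_{j1}-\lambda_1\widehat\Sigma_{j1}-\rho R_{j1}+O(p^2\epsilon^2).$$

By (1) and (2), the quantities $\widehat\mu_{i1}$, $\widehat\mu_{ij}$ and $E_n\{\widehat\pi_i(X)T\}$ are $O(\epsilon)$. Using Lemma 2 and $\sum_i\widehat\pi_i(X)=1$, we get
$$\widehat\Omega_{j1}=\frac\kappa4\sum_iE_n\{(X_j-\widehat\mu_{ij})\widehat\pi_i(X)T\}+O(\epsilon^2)=\frac\kappa4E_n(X_jT)+O(\epsilon^2)$$
and $\widehat\Sigma_{j1}=E_n(X_jX_1)+O(\epsilon^2)$. Put $\xi_j=E_n\{X_j(T/\kappa-X_1)\}$. Since $p^2\epsilon\to0$, for large $n$,
$$|a_j-\xi_j|\le\rho/\lambda_1+o(\epsilon)\le\epsilon/2 .$$

Given the sample of $X_1$, the variables $\xi_3,\dots,\xi_p$ are independent $N(0,\sigma_n^2/n)$, where $\sigma_n^2\to\kappa^{-2}-1>0.57$ in probability. When $\sigma_n^2>0.57$ and $n$ is large, each event $|\xi_j|>\epsilon$ has conditional probability at least $p^{-0.88}$. So, with probability tending to one, at least $p^{1/10}$ indices $j\ge3$ have $|a_j|\ge\epsilon/2$. As $\|a\|_2\to1$, the distance from $a/\|a\|_2$ to the span of $e_1$ is at least $p^{1/20}\epsilon/3$. $\square$

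For $\rho=\epsilon/13$, all conditions in (4) hold, and (5) would give $\delta(\widehat\beta,\beta_0)=O_P(\epsilon)$. Proposition 1 contradicts this. Thus the hypothesis $\rho\ge C_0\epsilon$ cannot be dropped, and $C_0$ cannot be taken arbitrarily small.

## 5. Discussion

The mixture model enters Theorem 1 only through the eigenvalue bounds in (A1) and Lemmas 1 and 2. The same three steps therefore apply to program (3) for any other candidate matrix that satisfies these.

Two limitations remain. The proof uses that $\Omega$ has rank exactly $d$, which is automatic here but not in every generalized eigenvalue problem. Also, below the threshold $C_0\epsilon$ we do not determine the exact rate. Appendix B gives an upper bound in that range when $d$ is bounded, as it must be when $H$ is fixed.

## Appendix A. Regularity of the mixture model fit

Take $EX=0$. Both appendices use a standard bound for sub-Gaussian vectors (Loh and Wainwright, 2012, supplement). If $\log p=o(n)$, then for each fixed $\tau>0$, with probability tending to one,
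$$|(E_n-E)(u^\top X)^2|\le\tau\|u\|_2^2+C_\tau(\log p/n)\|u\|_1^2\qquad\text{for all }u\in\mathbb R^p.\tag{A.1}$$
Here it serves only to restate the published error of the clustering step in terms of posterior probabilities.

Let $q=2$ and $\gamma=\Sigma^{-1}(\mu_1-\mu_2)$. Let $\Gamma$ be the cone of vectors $u$ with $2\|u_{S^c}\|_1\le4\|u_S\|_1+3s_1^{1/2}\|u\|_2$ for some set $S$ of size $s_1$. On this cone, $\|u\|_1\le5s_1^{1/2}\|u\|_2$.

We use the same results of Cai, Ma and Zhang (2019) as Luo and Guo do, namely Lemmas 3.1 and 3.2 and Theorem 3.1 with its proof. Under their conditions on separation, initialization and tuning, with probability tending to one, all sufficiently late iterates satisfy $\widehat\gamma-\gamma\in\Gamma$ and
$$|\widehat\pi_1-\pi_1|+\|\widehat\gamma-\gamma\|_2+\max_i\sup_{u\in\Gamma,\ \|u\|_2=1}|u^\top(\widehat\mu_i-\mu_i)|\le C\epsilon .$$

The true posterior log-odds are $\gamma^\top\{X-(\mu_1+\mu_2)/2\}+\log(\pi_1/\pi_2)$. Since $\gamma$ and $\widehat\gamma-\gamma$ both lie in $\Gamma$, the fitted log-odds differ from these by $(\widehat\gamma-\gamma)^\top X+O(\epsilon)$. By (A.1),
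$$E_n\{(\widehat\gamma-\gamma)^\top X\}^2\le C(1+\epsilon^2)\|\widehat\gamma-\gamma\|_2^2\le C\epsilon^2.$$
The logistic function is Lipschitz, so the fitted posterior probabilities obey the same bound. Applying this to the last two iterates, which supply $w_i$ and $\widehat\pi_i(X)$, gives (A2) after enlarging $K$.

## Appendix B. Consistency for small tuning parameters

The following complement is not used above. For bounded $d$, it shows that (5) holds with $\delta^2$ in place of $\delta$ throughout the range (4).

**Proposition 2.** *Suppose (A1) and (A2) hold, $d$ is bounded, and $b=(\epsilon^2/\rho+\rho s_2)/\lambda_d\to0$. Then $\delta^2(\widehat\beta,\beta_0)=O_P(b)$.*

*Proof.* We keep the notation of Section 3 and let constants depend on the bound for $d$. Since $\lambda_d\le1$, we have $\epsilon\le b$ and $\epsilon^2\le b\rho$. By (A.1), (2) and the formula for $\widehat\Sigma$ in the proof of Lemma 2, with probability tending to one,
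$$|u^\top(\widehat\Sigma-\Sigma)u|\le\|u\|_2^2/(2K)+C\epsilon^2\|u\|_1^2\qquad\text{for all }u.\tag{B.1}$$

Put $\widetilde A=\widehat\Sigma\Sigma^{-1}A$. Then $\widetilde A^{\otimes2}=\widetilde\Omega$ and $(\widetilde A-A)^{\otimes2}=\{(\widehat\Sigma-\Sigma)V\Lambda^{1/2}\}^{\otimes2}$, so Lemma 2 gives $\|(\widehat A-\widetilde A)^{\otimes2}\|_{\max}\le C\epsilon^2$. For feasible $\Pi$, the Cauchy–Schwarz inequality and $\langle\widetilde\Omega,\Pi\rangle\le2$ yield
$$|\langle\widehat\Omega-\widetilde\Omega,\Pi\rangle|\le C\epsilon\|\Pi\|_1^{1/2}+C\epsilon^2\|\Pi\|_1\le C\epsilon^2/\rho+\rho\|\Pi\|_1/2 .$$
A minimizer therefore exists. Comparing it with $\Pi_0$, for which $\|\Pi_0\|_1\le Cs_2$, gives $\lambda_d\,\mathrm{tr}\,J+\rho\|\widehat\Pi\|_1/2\le C\lambda_db$. Hence
$$\mathrm{tr}\,J\le Cb,\qquad \epsilon^2(\|\widehat\Pi\|_1+s_2)\le Cb.\tag{B.2}$$

Testing against sign vectors shows that $\|\widehat\Pi^{1/2}z\|_1^2\le\|\widehat\Pi\|_1\|z\|_2^2$ for every $z$. Thus (B.1) and (B.2) give
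$$\widehat\Pi^{1/2}\widehat\Sigma\Pi_0\widehat\Sigma\widehat\Pi^{1/2}\preceq\widehat\Pi^{1/2}\widehat\Sigma\widehat\Pi^{1/2}\preceq2K\widehat\Pi+CbI_p .$$
The $d$ leading eigenvalues on the left are those of $I_d-G^{-1/2}JG^{-1/2}$, which tend to one. So $\theta_d\ge1/C$, and $u_k^{\otimes2}\preceq C\widehat\Pi$ for $k\le d$. By feasibility and (8),
$$\|u_k\|_1^2\le C\|\widehat\Pi\|_1,\qquad u_k^\top\widehat\Sigma u_k\le C,\qquad (Qu_k)^\top\widehat\Sigma Qu_k\le C\langle\widehat\Sigma,L\rangle\le Cb .$$
The vector $u_k-Qu_k=\Pi_0\widehat\Sigma u_k$ has at most $s_2$ nonzero entries. Its norm is bounded, because $\|\Pi_0\widehat\Sigma^{1/2}\|_{\rm sp}^2=\|\Pi_0\|_{\rm sp}\le2K$. Hence $\epsilon^2\|Qu_k\|_1^2\le Cb$ by (B.2). Applying (B.1) to $Qu_k$ gives $\|Qu_k\|_2^2\le Cb$, and so $\delta^2(\widehat\beta,\beta_0)\le2\sum_{k\le d}\|Qu_k\|_2^2\le Cb$. $\square$

## References

Cai, T. T., Ma, J. and Zhang, L. (2019). CHIME: Clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. *Ann. Statist.* **47** 1234–1267.

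Candès, E. J., Strohmer, T. and Voroninski, V. (2013). PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming. *Comm. Pure Appl. Math.* **66** 1241–1274.

Cook, R. D. (1998). *Regression Graphics.* Wiley, New York.

Gao, C., Ma, Z. and Zhou, H. H. (2017). Sparse CCA: Adaptive estimation and computational barriers. *Ann. Statist.* **45** 2074–2101.

Gao, S. and Ma, Z. (2021). Sparse GCA and thresholded gradient descent. arXiv:2107.00371.

Li, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86** 316–342.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Statist.* **40** 1637–1664.

Luo, W. and Guo, Y. (2023). Adjusting inverse regression for predictors with clustered distribution. arXiv:2308.15038.

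Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

Tan, K. M., Wang, Z., Zhang, T., Liu, H. and Cook, R. D. (2018a). A convex formulation for high-dimensional sparse sliced inverse regression. *Biometrika* **105** 769–782.

Tan, K. M., Wang, Z., Liu, H. and Zhang, T. (2018b). Sparse generalized eigenvalue problem: Optimal statistical rates via truncated Rayleigh flow. *J. R. Stat. Soc. Ser. B* **80** 1057–1086.

Vu, V. Q., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection: A near-optimal convex relaxation of sparse PCA. *Advances in Neural Information Processing Systems* **26**.
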